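# A One-Inequality Proof of Truthfulness and Collaborative Fairness in Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several data sources train a Bayesian model together, their rewards should be (**F**) fair and should make (**T**) truthful submission a best response. Sim et al. (2026) obtain both by paying semivalues of the log-likelihood of a hidden validation set. Their proof starts from Gibbs' inequality, derives a truthfulness result for each coalition, and sums these results. This paper replaces the three stages by one application of $\log x\le x-1$ to one likelihood ratio. The argument covers every semivalue, needs no integrability assumption, and determines exactly when equality holds. We also show that the original strictness clause is false if read as a claim about posteriors. We prove it for predictive distributions, which is how the original proof reads it, and recover it for posteriors under an identification condition.

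## 1 Introduction

Collaborative *machine learning* (ML) lets sources such as hospitals pool data that no one of them could collect alone. A mediator scores each coalition's data with a *data valuation function* (DVF) and converts the scores into rewards. For (**F**) *collaborative fairness*, a reward must reflect what a source adds to the others. For (**T**) *truthfulness*, a source must not expect to profit from altering its data.

The main theorem of Sim et al. (2026, Sec. 4) is that semivalues of a log-likelihood DVF provide (**T**) along with (**F**). A semivalue involves $2^{n-1}$ coalitions, and existing proofs establish truthfulness for each coalition or ordering before averaging (Tab. 1). This leads to our first question: **[I] Can the theorem be proved directly, with no intermediate truthfulness result and no information theory?**

It can, if we average first. Draw one coalition at random and treat its data as side information for predicting the validation set. Let $R$ be the ratio of the predictive densities under the altered and true submissions. The proof is then

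$$\mathbb E[\text{gain from altering the data}]=\mathbb E[\log R]\le \mathbb E[R]-1\le 0 .$$

The theorem also asserts a strict loss whenever the alteration changes the model parameters. So we ask: **[II] Exactly which alterations are strictly penalized?** The same line answers this, since equality requires $R=1$ almost surely.

**Table 1.** Proofs of (**T**) for fair rewards.

| | Scope | Takes as given | Remaining steps |
|---|---|---|---|
| **Ours** | All semivalues, exact equality case | $\log x\le x-1$ | The line above |
| Sim et al. (2026) | All semivalues | Gibbs' inequality and its equality case | Integrate a divergence for each coalition, then sum |
| Conitzer (2009) | Shapley value, binary event, weak inequality | Properness of the score | Treat each ordering, then average |

Our contributions are:

- A self-contained proof of the main theorem, which yields the results of Sim et al. on coalition values and rankings as special cases (Sec. 4, App. A.1);
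- A counterexample to the literal strictness clause, and a condition that restores it (Sec. 4); and
- A bound on the probability that an alteration pays off (Sec. 5).

## 2 Collaborative ML

We use the setting of Sim et al. (2026). Each source $j\in N=\{1,\dots,n\}$ holds a true dataset $\bar D_j$ and submits a dataset $D_j$. The submissions of a coalition $C\subseteq N$ are denoted by $D_C$. A DVF $v$ defines the cooperative game $\nu(C)\triangleq v(D_C)$.

**Definition 1** (Semivalue; Dubey et al., 1981). Let $w_0,\dots,w_{n-1}\ge0$ satisfy $\sum_c w_c\binom{n-1}{c}=1$. Draw a coalition $S\subseteq N\setminus\{i\}$ with $\mathbb P(S=C)=w_{|C|}$, independently of everything else. The semivalue of source $i$ is

$$\phi_i[\nu]\triangleq\mathbb E_S\big[\nu(S\cup\{i\})-\nu(S)\big],\tag{1}$$

where $\mathbb E_S$ averages over $S$ alone.

This is the usual weighted sum, written as an expectation. Allowing $S$ to have any distribution on the subsets of $N\setminus\{i\}$ gives the *probabilistic values* of Weber (1988).

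Rewards satisfy (**F**) if the following hold for real-valued games.

- **F0.** A source whose marginal contributions all vanish receives zero.
- **F1.** Sources $i$ and $k$ receive equal rewards if $\nu(C\cup\{i\})=\nu(C\cup\{k\})$ for all $C\subseteq N\setminus\{i,k\}$.
- **F2.** If none of a source's marginal contributions falls, its reward does not fall.
- **F3.** If, in addition, one of them rises, its reward rises.

It is well known that semivalues satisfy F0–F2, and also F3 when every $w_c>0$. Conditions F0, F2 and F3 can be read off (1), and F1 off identity (5) in App. A.3. The rest of the paper concerns (**T**).

## 3 Data Valuation Functions

The mediator holds a validation set $T$ that no source sees, and uses the DVF

$$v(D_C)\triangleq\log p(T\mid D_C)-\log p(T).$$

The assumptions are those of Sim et al. (2026).

- **A1.** All sources accept one Bayesian model, in which $T$ and the datasets are generated from a parameter $\theta\sim p(\theta)$ through likelihoods $p(T\mid\theta)$ and $p(D_j\mid\theta)$.
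- **A2.** They believe that the validation set follows this model.
- **A3.** Each source believes that the other sources' submissions follow this model.

Fix a source $i$, its true dataset $\bar D_i$, and an alternative $D_i$. Let $\bar\nu$ and $\nu$ be the games obtained when $i$ submits $\bar D_i$ and $D_i$, respectively, with the other submissions unchanged. Write $\mathbb P$ and $\mathbb E$ for source $i$'s belief, which is the model conditioned on $\bar D_i$. Our main proof uses A1–A3 only through the following restatement: for each $C\subseteq N\setminus\{i\}$,

$$\text{under }\mathbb P,\text{ the density of }T\text{ given }D_C\text{ is }p(\,\cdot\mid D_C,\bar D_i).\tag{2}$$

*Remark on conventions.* Densities are taken with respect to fixed $\sigma$-finite measures, so data may be discrete or continuous. Both $\bar D_i$ and $D_i$ have positive, finite marginal likelihood, so their posteriors exist. If some pooled submissions admit no posterior, the mediator may predict with any density. We set $\log 0=-\infty$.

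All values of $\bar\nu$ are finite almost surely (a.s.). Indeed, a density evaluated at a draw from itself is a.s. positive and finite, and conditioning on $\bar D_i$ preserves null events of $(T,D_{N\setminus\{i\}})$.

## 4 Fair and Truthful Semivalues

The following proposition answers **[I]** and **[II]**.

**Proposition 1** (Main theorem). *Assume A1–A3. For every semivalue, and more generally every probabilistic value,*

$$\mathbb E\big[\phi_i[\nu]-\phi_i[\bar\nu]\big]\le0.\tag{3}$$

*Equality holds if and only if, for every coalition $C$ with $\mathbb P(S=C)>0$, the predictive distributions $p(\,\cdot\mid D_C,D_i)$ and $p(\,\cdot\mid D_C,\bar D_i)$ of $T$ coincide a.s.*

The proof is in App. A.1. If all other sources are truthful, A3 holds and (3) makes truthfulness a best response. **Truthful submission is therefore a Bayesian Nash equilibrium, and the rewards are fair whenever all weights are positive.**

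*Remark on coalition values.* For the constant coalition $S=C$, (3) compares $v(D_C\cup D_i)$ with $v(D_C\cup\bar D_i)$. This gives the DVF proposition of Sim et al. (2026, Sec. 3), on which their proof rests. The case $C=\emptyset$ does not use A3.

*Remark on expectations.* Submitting no data gives $\phi_i[\nu]=0$, so (3) shows that $\mathbb E[\phi_i[\bar\nu]]$ exists in $[0,\infty]$. When it is finite, (3) is equivalent to the original formulation $\mathbb E[\phi_i[\nu]]\le\mathbb E[\phi_i[\bar\nu]]$, with the same equality case. When it is infinite, that inequality is trivial, while (3) remains informative.

We turn to strictness. Sim et al. state it for submissions that change the model parameters, that is, the posterior of $\theta$. Their proof (their App. D.1) equates this with a change in the predictive distributions. Prop. 1 proves strictness in that second sense and shows that the condition is also necessary. **The two senses differ, and A1–A3 alone do not give strictness in the first.**

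**Example.** Let $\theta=(\theta_1,\theta_2)\sim\mathcal N(0,I_2)$. Each source holds one noisy observation of each coordinate, and $T$ is a noisy observation of $\theta_1$. All noise terms are independent standard Gaussians. If source $i$ adds $1$ to its second observation, its posterior mean of $\theta_2$ moves by $1/2$. No coalition's prediction of $T$ changes. Hence $\nu=\bar\nu$, and the reward is unchanged for every $n$ and every semivalue.

The failure does not require an irrelevant parameter. Take $n=1$, a coin whose bias has a uniform prior, and a single validation toss. Duplicating the dataset {heads, tails} changes the posterior from $\mathrm{Beta}(2,2)$ to $\mathrm{Beta}(3,3)$, but the predicted probability of heads stays $1/2$.

The step from posteriors to predictions needs the following condition, which the original proof uses implicitly.

- **A4.** Distinct posteriors of the model give distinct predictive distributions of $T$.

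**Proposition 2.** *Assume A1–A4. Suppose that $w_0>0$, as for every fair semivalue, or that the other sources' likelihoods are everywhere positive. Then (3) is strict whenever $p(\theta\mid D_i)\ne p(\theta\mid\bar D_i)$.*

App. A.2 gives the proof and verifies A4 for linear regression with known noise and validation inputs of full column rank. When $w_0>0$, A4 is needed only for the two posteriors being compared. When $w_0=1$, that much is also necessary, by Prop. 1.

A source may also care about its standing against a rival. The ranking result of Sim et al. (2026, Sec. 4) is Prop. 1 with a different random coalition (App. A.3).

**Proposition 3.** *Assume A1–A3 and that $\nu$ is a.s. finite. For every semivalue and every $k\ne i$,*

$$\mathbb E\big[(\phi_i[\nu]-\phi_k[\nu])-(\phi_i[\bar\nu]-\phi_k[\bar\nu])\big]\le0 .$$

## 5 Other Incentives or Constraints

A source might accept an expected loss in return for a good chance of a large gain. The ratio in our proof limits that chance, uniformly in the model, the weights and the number of sources (App. A.4).

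**Proposition 4.** *Under A1–A3, for every semivalue and every $a>0$,*

$$\mathbb P\big(\phi_i[\nu]-\phi_i[\bar\nu]\ge a\big)\le e^{-a}.$$

## 6 Related Works

**Collaborative Fairness (F).** Semivalues (Dubey et al., 1981) generalize the value of Shapley (1953). Reading such a value as an expected contribution to a random coalition goes back to Shapley and is developed by Weber (1988). We use this reading to turn the whole reward into a single log score.

**Incentivizing Truthful Data Submission.** The mechanism and theorem studied here are due to Sim et al. (2026), who extend the single-source result of Chen et al. (2024). The closest earlier result we know is that of Conitzer (2009, Props. 3 and 4). He shows that Shapley payments based on any proper scoring rule for a binary event are incentive compatible. He also notes that different reports can tie by inducing the same prediction, which is the phenomenon behind our examples. For peer prediction, Chen et al. (2020) call strictness with respect to posteriors *sensitivity*, and obtain it from rank conditions that play the role of A4.

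**Likelihood Ratios.** Applying $\log x\le x-1$ to a ratio of densities is the textbook proof of Gibbs' inequality (see Gallager, 1968). Prop. 4 adapts Barron's no-hypercompression inequality (see Grünwald, 2007). We claim neither device. Our simplification is to place the random coalition inside the ratio, so that one use of the scalar inequality proves the theorem and its equality case.

## 7 Conclusion

Truthfulness of semivalue rewards follows from the fact that one likelihood ratio has mean at most one. Changing the law of the random coalition gives truthfulness of individual values, coalition values and rankings. The equality case shows that the mechanism penalizes exactly those alterations that change a prediction to which it gives weight.

## A Truthful Semivalues

### A.1 Proof of Prop. 1

*Proof.* With $S$ the random coalition in (1), let

$$R\triangleq\frac{p(T\mid D_S,D_i)}{p(T\mid D_S,\bar D_i)} .$$

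By (2), the denominator is the density of $T$ given $(S,D_S)$. It cancels on integration, so

$$\mathbb E[R\mid S,D_S]=\int_{\{t\,:\,p(t\mid D_S,\bar D_i)>0\}}p(t\mid D_S,D_i)\,\mathrm dt\le1 .$$

The terms $\nu(S)$ and $\log p(T)$ do not depend on $i$'s submission, so $\phi_i[\nu]-\phi_i[\bar\nu]=\mathbb E_S[\log R]$. Since $\log x\le x-1$, the expectation of $\log R$ exists in $[-\infty,\infty)$, and

$$\mathbb E\big[\phi_i[\nu]-\phi_i[\bar\nu]\big]=\mathbb E[\log R]\le\mathbb E[R]-1\le0.\tag{4}$$

As $\log x<x-1$ for $x\ne1$, the left side is zero if and only if $R=1$ a.s. This says that, for almost every $(S,D_S)$, the two predictive densities agree almost everywhere on the set where the truthful one is positive. Both integrate to one, so this holds exactly when they define the same distribution. ∎

### A.2 Proof of Prop. 2

*Proof.* Suppose equality holds in (3). Choose $C\subseteq N\setminus\{i\}$ with $w_{|C|}>0$, taking $C=\emptyset$ if $w_0>0$. In either case $L(\theta)\triangleq p(D_C\mid\theta)$ is positive, with $L\equiv1$ for $C=\emptyset$.

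By Bayes' rule, for almost every $D_C$ the two pooled posteriors are the normalizations of $L(\theta)\,p(\theta\mid D_i)$ and $L(\theta)\,p(\theta\mid\bar D_i)$. By Prop. 1 and A4, they coincide a.s. Fix such a $D_C$ and divide by $L$. The probability distributions $p(\theta\mid D_i)$ and $p(\theta\mid\bar D_i)$ are then proportional, hence equal. ∎

*Remark.* Let $T=\mathbf X\theta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I)$, $\sigma$ is known, and $\mathbf X$ has full column rank. If a posterior has characteristic function $\psi$, its predictive distribution has characteristic function $\psi(\mathbf X^\top u)\,e^{-\sigma^2\|u\|^2/2}$. This determines $\psi$ because $\mathbf X^\top$ is onto. So A4 holds for every prior.

### A.3 Proof of Prop. 3

*Proof.* Let $S'\triangleq S\setminus\{k\}$. Exchanging the names $i$ and $k$ turns $S$ into the random coalition that defines $\phi_k$. Under this pairing, $i$'s marginal contribution minus $k$'s is

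$$\begin{cases}[\nu(S'\cup\{i\})-\nu(S')]-[\nu(S'\cup\{k\})-\nu(S')] & \text{if }k\notin S,\\ [\nu(S'\cup\{i,k\})-\nu(S'\cup\{k\})]-[\nu(S'\cup\{i,k\})-\nu(S'\cup\{i\})] & \text{if }k\in S.\end{cases}$$

Both cases reduce to the same expression, so every real-valued game satisfies

$$\phi_i[\nu]-\phi_k[\nu]=\mathbb E_S\big[\nu(S'\cup\{i\})-\nu(S'\cup\{k\})\big].\tag{5}$$

Neither $\nu(S'\cup\{k\})$ nor $\nu(S')$ depends on $i$'s submission. Passing from $\bar\nu$ to $\nu$ therefore changes (5) by the same amount as it changes the probabilistic value defined by $S'$. Apply Prop. 1 to that value. ∎

### A.4 Proof of Prop. 4

*Proof.* Let $G\triangleq\phi_i[\nu]-\phi_i[\bar\nu]=\mathbb E_S[\log R]$. The weighted AM–GM inequality gives $e^G\le\mathbb E_S[R]$, so $\mathbb E[e^G]\le\mathbb E[R]\le1$. Markov's inequality gives $\mathbb P(G\ge a)\le e^{-a}$. ∎

## B Limitations

**The earlier proofs are already short.** The saving here is the removal of their intermediate results. The remaining analytic step cannot be dropped, because the theorem contains Gibbs' inequality. To see this, take $n=1$ and $\theta\in\{0,1\}$, let the source observe $\theta$, and let $T$ have density $f_\theta$. For a source that observes $0$ and reports $1$, (3) reads $\int f_0\log(f_1/f_0)\le0$, for arbitrary densities $f_0$ and $f_1$. App. A.1 proves the general theorem with the same two inequalities that the textbook proof uses for this special case.

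**The argument is specific to the log score.** This is the score in the main theorem. Conitzer (2009) and Sim et al. (2026, App. C.2) also consider other proper scoring rules, taking their properness as given.
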